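# Weak merging with a stationary prior: Possibility and impossibility

Claude

*Autonomous unpublished manuscript*

A forecaster with a stationary prior attaches no significance to the date on which her observations begin. I ask what she can learn when the truth does depend on that date. I show that *every* probability measure on infinite histories over a finite state space, however nonstationary, is weakly merged by some stationary prior. The same holds for every countable set of measures and for almost all members of any learnable set. The word "almost" cannot be removed: a single conditioning rule with three classes eventually generates a set that no stationary prior learns. For almost weak merging, stationarity of the prior is no restriction.

Keywords. Bayesian learning, weak merging, stationary prior, conditioning rules, calendar time.

JEL classification. C11, C73, D83.

## 1. Introduction

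Whether a Bayesian learns to forecast depends on her prior. The usual standard in game theory is *weak merging* (Kalai and Lehrer 1994): her forecast of the next period must almost surely approach the true conditional distribution. Noguchi (2015) characterizes the sets of probability measures that one prior can learn in this sense. Their members are eventually generated by a countable family of conditioning rules, and each such set is learned by a frequency-based prior.

Both objects use a calendar. A conditioning rule may ask whether the date is even, or what happened in the first period, and the frequency-based prior counts its samples from period one. Consider instead a forecaster who believes that she has joined an ongoing process at an arbitrary moment. Her prior is *stationary*. How much of a learnable set can she still learn?

One might expect her to fail even with a single measure. Suppose that a coin is fair except at very sparse dates $t_1<t_2<\cdots$, when it shows heads. She must eventually single out $t_{k+1}$ from the neighboring dates. Yet stationarity makes her forecast after any history an average of her forecasts after histories that begin one period earlier. Moreover, her only evidence about the calendar is a pattern of $k$ heads, which recurs by chance about every $2^k$ periods.

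I provide three results. First, every probability measure is weakly merged by a stationary prior on the same state space. It follows that, given a learnable set and any distribution over it, one stationary prior learns almost all of its members. Second, there is a learnable set such that every stationary prior fails on some member. Third, if errors on a set of dates of density zero are ignored, stationary priors learn whatever other priors learn. Thus a stationary prior can handle almost all members in all late periods, or all members in almost all periods, but not always all members in all late periods.

The closest earlier work is Ryabko and Ryabko (2015). They consider the processes for which some stationary ergodic predictor has vanishing *time-averaged* error. They show that this class has no universal predictor, because it contains every deterministic sequence. Theorem 3 below covers all processes under the time-averaged criterion of almost weak merging. Theorem 1, whose prior is stationary but not necessarily ergodic, removes the averaging. This is the difficult step. A lower bound on the prior's likelihood no longer suffices, since mixing a successful prior with another measure can destroy weak merging (Ryabko and Hutter 2008).

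Other work imposes stationarity on the truth. No prior weakly merges with all stationary ergodic measures (Bailey 1976, Ryabko 1988), although a stationary prior almost weakly merges with almost all of its own ergodic components (Al-Najjar and Shmaya 2014). Ryabko (2010) asks when a set can be learned by a mixture of its own members. Here the prior is a mixture of stationary measures, all of which may be false.

Section 2 describes the model. Section 3 states the two main theorems and gives the constructions. Section 4 contains applications, Section 5 treats almost weak merging, and Section 6 concludes. The longer proofs are in the appendices.

## 2. Model

### 2.1 *Basic model and notation*

Let $S$ be a finite set of $m\ge2$ states, $H_t:=S^t$, and $H:=\bigcup_{t\ge0}H_t$. I write $|h|$ for the length of a history, $uh$ for a concatenation, and $h_t=(s_1,\dots,s_t)$ for the realized history. A *conditional probability system* (CPS) is a map $f:H\to\Delta(S)$. It induces a measure $\mu_f$ on infinite histories, and every measure $\mu$ has a corresponding CPS $f_\mu$. The norm $\|\cdot\|$ is the maximum norm, and logarithms are natural.

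### 2.2 *Weak merging and conditioning rules*

A prior $\tilde\mu$ *weakly merges* with $\mu$ if
$$\|f_{\tilde\mu}(h_t)-f_\mu(h_t)\|\to0,\qquad\mu\text{-a.s.}$$
It *almost weakly merges* with $\mu$ if the Cesàro averages of these errors tend to zero $\mu$-a.s. A set is *learnable* if one prior weakly merges with all its members.

A *conditioning rule* is a finite partition $\mathcal P$ of $H$. Noguchi (2015) denotes by $\mathrm{EG}(\{\mathcal P\})$ the set of measures that $\mathcal P$ eventually generates, that is, whose CPSs are asymptotically constant on its classes along almost all paths. I use only the following subsets of it. For a CPS $f$ and a nonnegative sequence $r_t\to0$, let
$$B(f,r):=\{\mu_q\mid \|q(h)-f(h)\|\le r_{|h|}\text{ for all }h\in H\}.$$
The prior with CPS $f$ weakly merges with $B(f,r)$. If $f$ is constant on the classes of $\mathcal P$, then $B(f,r)\subseteq\mathrm{EG}(\{\mathcal P\})$.

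### 2.3 *Stationary priors*

**Definition 1.** A *stationary prior* is a probability measure $\tilde\mu$ such that $\tilde\mu(h)=\sum_{s}\tilde\mu(sh)>0$ for all $h\in H$.

**Remark 1.** Positivity ensures that all forecasts come from Bayes' rule. Without it, one could take a stationary measure that the data soon refute and then forecast arbitrarily.

## 3. Learning with a stationary prior

### 3.1 *Main results*

A set of measures is *dominated* if all its members are absolutely continuous with respect to one probability measure. Every countable set is dominated.

**Theorem 1.** *Every dominated set of probability measures is weakly merged by a stationary prior.*

**Theorem 2.** *Let $S=\{0,1\}$. There is a CPS $f$, with $f(h)[1]\in\{\frac14,\frac12,\frac34\}$ for all $h$, such that no stationary prior weakly merges with $B(f,r)$ whenever $r_t\to0$ and $r_t\ge5t^{-1/2}\log t$ for all large $t$. In particular, there is a conditioning rule $\mathcal P$ with three classes such that no stationary prior weakly merges with $\mathrm{EG}(\{\mathcal P\})$.*

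Together, the theorems locate a critical exponent.

**Corollary 1.** *Let $S=\{0,1\}$ and $r_t=(t+1)^{-\kappa}$. If $\kappa>\frac12$, then for every CPS $f$ bounded away from zero, a stationary prior weakly merges with $B(f,r)$. If $0<\kappa<\frac12$, this fails for some such $f$.*

*Proof.* Suppose that $f\ge c>0$ and $\kappa>\frac12$. For $\mu\in B(f,r)$, the $\mu_f$-martingale $\mu(h_t)/\mu_f(h_t)$ has second moment at most $\prod_t(1+2r_t^2/c)<\infty$. Hence $\mu\ll\mu_f$, and Theorem 1 applies. The second claim follows from Theorem 2. □

### 3.2 *Bounds imposed by stationarity*

Given a history $h$, list the forecasts of state 1 that $\tilde\mu$ would make after the suffixes of $h$, from the shortest suffix to the longest. Let $U(h)$ be the number of upcrossings of this list from at most $\frac38$ to at least $\frac58$.

**Lemma 1.** *If $\tilde\mu$ is a stationary prior, then $\tilde\mu(U(h_t)\ge k)\le(3/5)^k$ for all $t$ and $k$.*

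*Proof.* By stationarity, the forecast after the suffix of length $i$ equals $\tilde\mu(s_{t+1}=1\mid s_{t-i+1},\dots,s_t)$. This is a nonnegative martingale in $i$. By optional stopping, whenever it is at most $\frac38$, it later reaches $\frac58$ with conditional probability at most $\frac35$. Iterating gives the bound, which is the inequality of Dubins (1962). □

Thus a stationary prior must assign exponentially small probability to the histories whose forecasts keep reversing as older data are added. The following CPS forces it to do so on histories that it forecasts too accurately for this to be possible.

For $n\ge5$, let $L_n:=\lceil2^n/n\rceil$. The *$n$th critical date* of a history is the first $t\in[2^n+L_n,2^{n+1})$, if any, at which the last $L_n$ states include at least $L_n/2+\sqrt{nL_n}$ ones. Define
$$f(h_t)[1]:=\begin{cases}3/4&\text{if $t$ is an even critical date,}\\1/4&\text{if $t$ is an odd critical date,}\\1/2&\text{otherwise.}\end{cases}\tag{1}$$
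A fair coin has finitely many critical dates, but a vanishing bias can produce one at short notice. The forecaster must then know the parity of the date. Appendix C proves Theorem 2 for this $f$.

### 3.3 *Construction of a stationary prior*

Fix an arbitrary measure $\mu$ with CPS $f$, and fix $\eta\in(0,1)$. I first smooth $f$. Let $\gamma:=\eta/m$ and $\Delta_\gamma:=\{q\in\Delta(S)\mid q[s]\ge\gamma\text{ for all }s\}$. Put
$$g(h)[s]:=\max\{\gamma,\lambda(h)f(h)[s]\},\tag{2}$$
where $\lambda(h)\in[1-\eta,1]$ makes the entries sum to one. Then $\|g(h)-f(h)\|\le\eta$. Let $\nu:=\mu_g$. This particular smoothing matters because no other smoothed forecaster can systematically outperform it.

**Lemma 2.** *Let $q$ be a CPS with values in $\Delta_\gamma$. Then $Z_t:=\mu_q(h_t)/\nu(h_t)$ is a $\mu$-supermartingale. For each $\alpha\in(0,1)$ there is $K_\alpha<\infty$, independent of $q$, such that*
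$$E_\mu\sum_{t\ge0}Z_t^\alpha\,\mathbf 1\{\|q(h_t)-g(h_t)\|\ge\eta\}\le K_\alpha.$$

See Appendix A for the proof. The main step toward Theorem 1 is the following approximate version.

**Proposition 1.** *There are arbitrarily small $\varepsilon>0$ for which some stationary prior $\Pi$ satisfies, $\mu$-a.s.,*
$$\limsup_t\|f_\Pi(h_t)-f(h_t)\|\le6\eta\qquad\text{and}\qquad\frac1t\log\frac{\Pi(h_t)}{\nu(h_t)}\to-\varepsilon.$$

To construct $\Pi$, let $\delta:=\eta/8$, take an integer $\ell$ with $(1-\gamma)^{\ell/2}\le\delta/64$, and define $\varepsilon$ by
$$e^{-4\varepsilon\ell}=1-\delta^2/16.$$
Increasing $\ell$ makes $\varepsilon$ arbitrarily small. For an even integer $N$ and a rate $\theta\in[\varepsilon,2\varepsilon]$, I define a stationary measure $P_{N,\theta}$. It depends on a *design* with three parts:

- signs $\xi_k(x)\in\{-1,1\}$, for $k\ge1$ and $x\in S^\ell$;
- a word $y^0\in S^{2N}$, from which $y^1$ is obtained by applying a fixed cyclic permutation of $S$ to every letter;
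- a number $\beta\in(0,1)$.

The process runs in cycles of length $3N$. Each cycle is a *body* of length $N$ followed by a *label* of length $2N$.

To generate a body, draw $n\in\{0,\dots,N\}$ with $\Pr(n\ge t)=e^{-\theta t}$ for $t\le N$. Draw the first $n$ states from $\nu$, and call these positions *plain*. The remaining positions are *tilted*. They are drawn in segments of length $\ell$, the last being cut off at position $N$. If the body so far is $v$, the $k$th segment equals $x$ with probability $\nu(x|v)\varphi_k(x|v)$, where
$$\varphi_k(x|v):=1+\delta\xi_k(x)-\delta\sum_{x'\in S^\ell}\nu(x'|v)\xi_k(x').\tag{3}$$

The bodies are independent. The label of cycle $i$ is $y^{z_i}$, where $z_i:=\lfloor V+i\beta\rfloor-\lfloor V+(i-1)\beta\rfloor$ and $V$ is an independent uniform variable on $[0,1)$. The sequence of cycles is stationary. Concatenate the cycles and delete the first $j$ states, with $j$ uniform on $\{0,\dots,3N-1\}$. The law of the resulting stationary process is $P_{N,\theta}$.

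Finally, let $N_i:=2\cdot4^{i+3}$ and $P_i:=P_{N_i,\,\varepsilon+2^{-i}}$, and set
$$\Pi:=c\sum_{i:\,2^{-i}\le\varepsilon}3N_i\,e^{-2^i}P_i,\tag{4}$$
where $c$ normalizes the sum.

The idea is as follows. Real data tend to refute the tilt, so the forecaster infers that she is watching a plain stretch. Long plain stretches are rare, so she discounts by $e^{-\theta j}$ the possibility that this one began $j$ periods before her arrival. Chance sometimes makes the tilt look plausible, but it then favors competing starting dates almost equally and hardly changes the forecast. The labels ensure that each $P_i$ is eventually refuted outright. Appendix B chooses the designs at random and shows that almost every choice satisfies Proposition 1.

*Proof of Theorem 1.* Let $\mu$ dominate the set. Apply Proposition 1 with $\eta_k:=1/(k+1)$ to obtain $\nu_k$, $\Pi_k$, and a strictly decreasing sequence $\varepsilon_k$. By Lemma 2, $\nu_k(h_t)/\nu_{k+1}(h_t)$ is a nonnegative supermartingale, so it is almost surely bounded. Therefore
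$$\Pi_k(h_t)/\Pi_{k+1}(h_t)\to0,\qquad\mu\text{-a.s., for each }k.\tag{5}$$

Choose an increasing sequence $T_k$ such that, with probability at least $1-2^{-k}$, the error of $\Pi_k$ is at most $7\eta_k$ at all dates $t\ge T_k$. By the Borel–Cantelli lemma, this bound almost surely holds for all large $k$. Let $w_1:=1$ and $w_k:=2^{-k}\min_{|h|\le T_k}\Pi_1(h)$ for $k\ge2$. Let $\tilde\mu$ be the stationary prior proportional to $\sum_kw_k\Pi_k$.

Its forecast is the posterior average of the forecasts of the $\Pi_k$. Fix a path on which the above properties hold, and a large $K$. The indices $k<K$ have vanishing posterior probability by (5). The indices with $T_k>t$ have posterior probability at most $\sum_{k:T_k>t}2^{-k}$ for large $t$, which also vanishes. Every other index has error at most $7\eta_K$. Letting $K\to\infty$ shows that $\tilde\mu$ weakly merges with $\mu$.

If $\mu'\ll\mu$, this convergence also holds $\mu'$-a.s. Moreover, $\|f_\mu(h_t)-f_{\mu'}(h_t)\|\to0$ $\mu'$-a.s. by the theorem of Blackwell and Dubins (1962). Hence $\tilde\mu$ weakly merges with $\mu'$. □

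## 4. Applications

### 4.1 *Almost all members of a learnable set*

Learnable sets need not be dominated. Nevertheless, the failure in Theorem 2 can always be confined to a null set.

**Corollary 2.** *Let $\pi$ be a Borel probability distribution over probability measures. If some prior weakly merges with $\pi$-almost every $\mu$, then so does some stationary prior.*

*Proof.* Let $\tilde f$ be the CPS of the given prior. Draw $\mu$ from $\pi$ and the history from $\mu$, so that the history has law $\bar\mu:=\int\mu\,d\pi$. By assumption, $d_t:=\|f_\mu(h_t)-\tilde f(h_t)\|\to0$ almost surely. For $t\ge T$,
$$\|f_{\bar\mu}(h_t)-\tilde f(h_t)\|\le E[d_t\mid h_t]\le E\Big[\sup_{i\ge T}d_i\,\Big|\,h_t\Big].$$
Let $t\to\infty$ and then $T\to\infty$. Martingale convergence and dominated convergence show that the left side tends to zero almost surely. Hence $\|f_{\bar\mu}(h_t)-f_\mu(h_t)\|\to0$ almost surely. Apply Theorem 1 to $\bar\mu$ and use Fubini's theorem. □

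### 4.2 *Repeated games*

Let $S$ be the set of action profiles in a finite stage game, repeated with perfect monitoring. Give each player $i$ any countable set $\hat\Sigma_i$ of behavior strategies, such as all computable ones. The induced measures on plays form a countable set, so Theorem 1 gives the following corollary.

**Corollary 3.** *There is one stationary prior over plays such that, under every $\sigma\in\prod_i\hat\Sigma_i$, its forecast of each player $i$'s action differs from $\sigma_i(h_t)$ by an amount that almost surely tends to zero.*

An observer who is certain that play is in a steady state can therefore come to anticipate even punishments and rewards that are scheduled for arbitrarily sparse dates.

## 5. Almost weak merging

**Theorem 3.** *For every prior, there is a stationary ergodic prior that almost weakly merges with every measure with which the given prior almost weakly merges.*

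Hence the characterization of almost weakly merged sets in Noguchi (2015, Theorem 3) remains valid when priors must be stationary and ergodic. By Theorem 2, his characterization of weakly merged sets does not. The proof uses the link between likelihood ratios and almost weak merging studied by Lehrer and Smorodinsky (1996).

*Proof.* Let $f$ be the CPS of the given prior, and let $\nu_k$ be its smoothing (2) with $\eta_k:=1/(k+1)$. Generate a block by drawing an index $k\ge1$ with probability $2^{-k}$, a length $n$ with probability proportional to $n^{-3}$, and then $n$ states from $\nu_k$. The mean length is finite, so the concatenation of independent blocks has a stationary ergodic version $\tilde\mu$. For some $c>0$,
$$\tilde\mu(h_T)\ge c\,2^{-k}T^{-3}\nu_k(h_T)\qquad\text{for all }k,T\ge1.$$

Suppose that $d_t:=\|f_\mu(h_t)-f(h_t)\|$ has vanishing averages $\mu$-a.s. By (2),
$$\log\frac{\mu(h_T)}{\nu_k(h_T)}\le-T\log(1-\eta_k)+\frac m{\eta_k}\sum_{t<T}d_t.$$
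Since $k$ is arbitrary, $\log(\mu(h_T)/\tilde\mu(h_T))\le o(T)$ almost surely.

Let $R_t:=\sum_s(f_\mu(h_t)[s]f_{\tilde\mu}(h_t)[s])^{1/2}$. The process $(\tilde\mu(h_T)/\mu(h_T))^{1/2}/\prod_{t<T}R_t$ is a nonnegative $\mu$-martingale, so it is almost surely bounded. Therefore
$$\frac18\sum_{t<T}\|f_{\tilde\mu}(h_t)-f_\mu(h_t)\|^2\le-\sum_{t<T}\log R_t\le\frac12\log\frac{\mu(h_T)}{\tilde\mu(h_T)}+O(1)\le o(T).\qquad\square$$

## 6. Concluding remarks

*Merging.* Weak merging cannot be strengthened to merging in Theorem 1. A prior of full support merges only with measures that are absolutely continuous with respect to it (Kalai and Lehrer 1994). If the prior is stationary, empirical frequencies converge almost surely under every such measure, which fails for many $\mu$.

*Remaining issues.* The prior in Theorem 1 depends on the dominating measure, and the proof gives neither a rate of convergence nor ergodicity. I have not characterized the undominated sets that a stationary prior learns in full. In particular, the case $\kappa=\frac12$ of Corollary 1 is open.

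## Appendix A

*Proof of Lemma 2.* Fix a history and abbreviate $f(h),g(h),q(h),\lambda(h)$ to $p,g,q,\lambda$. We have $p[s]/g[s]\le1/\lambda$. The inequality is strict only if $g[s]=\gamma$, in which case $q[s]\ge g[s]$. Hence
$$\sum_sp[s]\frac{q[s]}{g[s]}-1=\sum_s\Big(\frac{p[s]}{g[s]}-\frac1\lambda\Big)(q[s]-g[s])\le0.$$
This is the familiar first-order condition for log-optimality (Bell and Cover 1980). It shows that $Z_t$ is a supermartingale.

By Jensen's inequality, $\sum_sp[s](q[s]/g[s])^\alpha\le1$. Equality requires $q=g$ on the support of $p$. Off that support $g=\gamma\le q$, so equality requires $q=g$ everywhere. The admissible triples $(p,\lambda,q)$ with $\|q-g\|\ge\eta$ form a compact set. On it the sum is therefore at most $1-1/K_\alpha$ for some $K_\alpha<\infty$. Thus
$$E_\mu\big[Z_t^\alpha\mathbf 1\{\|q(h_t)-g(h_t)\|\ge\eta\}\big]\le K_\alpha\big(E_\mu Z_t^\alpha-E_\mu Z_{t+1}^\alpha\big).$$
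Summing over $t$ completes the proof. □

## Appendix B

Draw all signs, the word $y^0$, and the number $\beta$ independently and uniformly. Draw the realized history from $\mu$, independently of the design. The symbols $\mathbb P$ and $\mathbb E$ refer to this experiment. Fix $N$ and $\theta$, and write $P:=P_{N,\theta}$.

**Lemma B1.** *For fixed $x,v,v'$, and $k$,*
$$\mathbb E\big[\varphi_k(x|v)\,\varphi_k(x|v')^{-1/2}\big]\le e^{-4\varepsilon\ell}.$$
*The same holds with $1+\delta\xi_k(x)$ in place of $\varphi_k(x|v')$.*

*Proof.* Since $\nu(x'|v)\le(1-\gamma)^\ell$, the sum in (3) has second moment at most $(1-\gamma)^\ell$. Its mean absolute value is thus at most $\delta/64$. All the factors lie in $[\frac34,\frac54]$, where both partial derivatives of $ab^{-1/2}$ are at most 2 in absolute value. The expectation is therefore at most
$$\mathbb E(1+\delta\xi_k(x))^{1/2}+4\delta\cdot\frac\delta{64}\le1-\frac{\delta^2}8+\frac{\delta^2}{16}.\qquad\square$$

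Let $1\le t\le2N$. Under $P$, the first $t$ observed positions meet at most one body: the first if $j<N$, and otherwise the second. A *scenario* $\omega=(j,n,z_1,z_2)$ records the shift, the number of plain positions in that body, and the first two labels. There are at most $24N^2$ scenarios.

Let $W_\omega(h)$ be $3N$ times the probability that $\omega$ occurs and $h$ is observed, so that $3NP(h)=\sum_\omega W_\omega(h)$. Let $a=a(\omega,t)\le n$ be the number of observed positions that are plain.

**Lemma B2.** *For every scenario and every $1\le t\le2N$,*
$$\mathbb E\left(\frac{W_\omega(h_t)}{\nu(h_t)e^{-\theta t}}\right)^{1/2}\le2\exp\Big(-\frac\varepsilon2(n-a)-\varepsilon(t-a)\Big).$$

*Proof.* Fix $h\in H_t$, and let $b$ be the number of observed label positions. They use distinct coordinates of $y^0$, because $b\le N$ whenever two labels are met. Hence $h$ matches the labels with probability $m^{-b}$, independently of the signs.

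Let $h'$ be the part of $h$ that lies in the body, and let $u$ range over the possible unobserved beginnings of the body. Let $x_k$, $k\in\mathcal K$, be the tilted segments of full length that lie entirely in $h'$. Then $\ell\,\#\mathcal K\ge t-a-b-2\ell$. At most two other segments meet $h'$, and each contributes a factor of at most $\frac54$. Given $\omega$, the probability of $h'$ is thus at most $(\frac54)^2Q$, where
$$Q:=\sum_u\psi(u)\,\nu(h'|u)\prod_{k\in\mathcal K}\varphi_k(x_k|v_k).$$
Here $v_k$ is the part of $uh'$ before $x_k$. The probability distribution $\psi$ is $\nu$ tilted on the complete segments inside $u$, so it is independent of $(\xi_k)_{k\in\mathcal K}$.

Condition on $\psi$, and put $\Lambda:=\prod_{k\in\mathcal K}(1+\delta\xi_k(x_k))$. Since $\mathbb E\Lambda^{1/2}\le1$, the Cauchy–Schwarz inequality and Lemma B1 give
$$\mathbb EQ^{1/2}\le\big(\mathbb E[Q\Lambda^{-1/2}]\big)^{1/2}\le e^{-2\varepsilon\ell\,\#\mathcal K}\Big(\sum_u\psi(u)\nu(h'|u)\Big)^{1/2}.$$
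Let $\nu'(h):=m^{-b}\sum_u\psi(u)\nu(h'|u)$. Using $m^{-1/2}\le e^{-2\varepsilon}$ and $\frac54e^{4\varepsilon\ell}\le2$, we obtain
$$\mathbb E\,P(h|\omega)^{1/2}\le2e^{-2\varepsilon(t-a)}\nu'(h)^{1/2}.$$

The distribution $\nu'$ is a mixture of measures whose CPSs take values in $\Delta_\gamma$. By Lemma 2, $E_\mu(\nu'(h_t)/\nu(h_t))^{1/2}\le1$. The claim follows from $W_\omega(h)\le e^{-\theta n}P(h|\omega)$ and $\varepsilon\le\theta\le2\varepsilon$. □

**Lemma B3.**

1. *For all $t\le N$, $3NP(h_t)\ge\nu(h_t)e^{-\theta t}$.*
2. *With probability at least $1-96/N-12Nm^{-N}$, we have $3NP(h_t)\le N^8\nu(h_t)e^{-\theta t}$ for all $t\ge1$.*
3. *Almost surely, $P(h_t)=0$ for all large $t$.*

*Proof.* For part 1, keep only the scenarios with $j=0$ and $n\ge t$.

For part 2, Lemma B2 and Markov's inequality bound the probability of failure at a given $t\le2N$ by $48N^2/N^4$. Any $2N$ consecutive positions include at least $N$ label positions. A union bound over $(j,z_1,z_2)$ therefore gives $\mathbb P(P(h_{2N})>0)\le12Nm^{-N}$, which covers all later dates.

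For part 3, suppose that $P(h_t)>0$ for all $t$. Then one value of $j$ is compatible with every $h_t$. Given $j$ and $y^0$, the infinite history determines $z_2,z_3,\dots$, whose limiting average must be $\beta$. Given the history and $y^0$, this leaves at most $3N$ values for $\beta$, a null set. □

**Lemma B4.** *There is a summable sequence $(A_t)$, independent of $N$ and $\theta$, such that for $1\le t\le N/2$,*
$$\mathbb P\big(\|f_P(h_t)-f(h_t)\|>6\eta\big)\le A_t+48\eta^{-1/2}N^2e^{-\varepsilon t/2}.$$

*Proof.* Write $h=h_t$.

Step 1. Classify the scenarios as follows.

- *Type I*: $j<N/2$, and fewer than $t/2$ observed positions are tilted. The body so far is $v=uh$ for some $u$ of length $j$.
- *Type II*: $j=3N-b$ with $1\le b<t/2$, and fewer than $t/2$ observed positions are tilted. The body so far is $v=h^{(b)}:=(s_{b+1},\dots,s_t)$.
- *Type III*: all others.

A type III scenario has $t-a\ge t/2$ or $n-a\ge t$. Indeed, if $t-a<t/2$, it must have $N/2\le j<N$. Since $a>0$, the $j$ unobserved positions are then plain, and $n-a\ge j\ge t$.

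Let $X_3$ be the posterior probability of type III. By Lemmas B2 and B3(1),
$$\mathbb EX_3^{1/2}\le48N^2e^{-\varepsilon t/2}.\tag{6}$$

Step 2. Consider types I and II. Given $n=|v|-d$, the body begins with $v$ with probability $\nu(v)\Lambda_d(v)$. Here $\Lambda_d(v)$ is a product of $\lfloor d/\ell\rfloor$ factors (3) and one factor in $[1-2\delta,1+2\delta]$ for the unfinished segment. Summing over $n$, the total weight of $v$ is $\nu(v)e^{-\theta|v|}F(v)$, where
$$F(v):=1+(1-e^{-\theta})\sum_{1\le d<t/2}e^{\theta d}\Lambda_d(v).$$

For type II, this weight is further multiplied by a number no greater than $\chi_b$, the indicator that $(s_1,\dots,s_b)$ is a suffix of $y^0$ or $y^1$. For fixed $h$, $\chi_b$ is independent of the signs and has mean at most $2m^{-b}$. The case $v=h$ gives
$$3NP(h)\ge\nu(h)e^{-\theta t}F(h).\tag{7}$$

For each $d<t/2$, we have $F(h)\ge((1-e^{-\theta})\Lambda_d(h))^{1/2}$. Also, $v$ and $h$ share their last $d$ states. Averaging over the signs with $v$ and $h$ fixed, Lemma B1 gives $\mathbb E[\Lambda_d(v)\Lambda_d(h)^{-1/2}]\le2e^{-4\varepsilon d}$. Hence
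$$\mathbb E\big[F(v)/F(h)\big]\le1+2\sum_{d\ge1}e^{-2\varepsilon d}\le C:=1+1/\varepsilon.\tag{8}$$

Step 3. Let $I(v):=\mathbf 1\{\|g(v)-g(h)\|\ge\eta\}$. Let $X_1$ and $X_2$ be the posterior probabilities that $I(v)=1$ and the scenario is of type I or type II, respectively. Put
$$Z_t^u:=\frac{\nu(h|u)}{\nu(h)},\qquad Z_t^{(b)}:=\frac{m^{-b}\nu(h^{(b)})}{\nu(h)}.$$
Both are ratios of the kind in Lemma 2. The first corresponds to the CPS $g(u\,\cdot)$. The second corresponds to the CPS that is uniform for $b$ periods and then starts $g$ afresh. By (7),
$$X_1\le\sum_{|u|<N/2}e^{-\theta|u|}\nu(u)Z_t^u\frac{F(uh)}{F(h)}I(uh),$$
$$X_2\le\sum_{b<t/2}\chi_b\,m^be^{\theta b}Z_t^{(b)}\frac{F(h^{(b)})}{F(h)}I(h^{(b)}).$$

Choose $\alpha\in(0,1)$ with $m^{1-\alpha}e^{-\alpha\varepsilon}<1$. Subadditivity of fractional powers, Jensen's inequality, and (8) give
$$\mathbb EX_1^\alpha\le A_t':=C^\alpha\sum_{u\in H}e^{-\alpha\varepsilon|u|}\nu(u)^\alpha E_\mu\big[(Z_t^u)^\alpha I(uh)\big],$$
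$$\mathbb EX_2^{1/2}\le A_t'':=2C^{1/2}\sum_{1\le b\le t}\big(e^\varepsilon m^{-1/2}\big)^bE_\mu\big[(Z_t^{(b)})^{1/2}I(h^{(b)})\big].$$
Neither bound depends on $N$ or $\theta$. Since $\sum_{|u|=j}\nu(u)^\alpha\le m^{(1-\alpha)j}$, Lemma 2 yields
$$\sum_tA_t'\le C^\alpha K_\alpha\sum_{j\ge0}\big(m^{1-\alpha}e^{-\alpha\varepsilon}\big)^j<\infty,$$
$$\sum_tA_t''\le2C^{1/2}K_{1/2}\sum_{b\ge1}\big(e^\varepsilon m^{-1/2}\big)^b<\infty.$$

Step 4. In types I and II, the next position also lies in the body. Given the scenario and $v$, the probability of state $s$ is $g(v)[s]$ times a ratio of two numbers in $[1-2\delta,1+2\delta]$. This forecast is within $8\delta=\eta$ of $g(v)$, and hence within $3\eta$ of $f(h)$ when $I(v)=0$. Thus
$$\|f_P(h)-f(h)\|\le3\eta+X_1+X_2+X_3.$$
Markov's inequality and (6) prove the lemma with $A_t:=\eta^{-\alpha}A_t'+\eta^{-1/2}A_t''$. □

*Proof of Proposition 1.* Draw an independent design for each $P_i$ in (4). The measure $\Pi$ is stationary, and it is positive on all histories by Lemma B3(1).

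Let $J_i:=[4^{i-2},4^{i+3})=[N_i/2048,N_i/2)$. Each date belongs to at most five of these intervals, so the bounds of Lemma B4 are summable over $i$ and $t\in J_i$. By the Borel–Cantelli lemma and Lemma B3, the following statements almost surely hold for some finite $i_0$:

- for $i\ge i_0$, the error of $P_i$ is at most $6\eta$ throughout $J_i$;
- for $i\ge i_0$, the bound of Lemma B3(2) holds;
- for $i<i_0$, $P_i(h_t)=0$ for all large $t$.

Take a large $t\in[4^k,4^{k+1})$, and divide every term of $\Pi(h_t)$ by $c\,\nu(h_t)e^{-\varepsilon t}$. The $i$th term is then at most $N_i^8\exp(-2^i-t2^{-i})$. The $k$th term is at least $\exp(-2^k-t2^{-k})\ge\exp(-5\cdot2^k)$. These bounds give $t^{-1}\log(\Pi(h_t)/\nu(h_t))\to-\varepsilon$.

They also bound the posterior probability of $|i-k|\ge3$ by
$$e^{5\cdot2^k}\Big(kN_k^8e^{-8\cdot2^k}+\sum_{i\ge k+3}N_i^8e^{-2^i}\Big),$$
which tends to zero. For $|i-k|\le2$, we have $t\in J_i$. Hence the limit superior of the error of $\Pi$ is at most $6\eta$.

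By Fubini's theorem, for almost every sequence of designs, both conclusions hold $\mu$-a.s. Fix one such sequence. □

## Appendix C

*Proof of Theorem 2.* Let $f$ be given by (1), and suppose that a stationary prior $\tilde\mu$ weakly merges with $B(f,r)$. Call a CPS $q$ *admissible* if $\|q(h)-f(h)\|\le r_{|h|}$ for all $h$. Call a history $h$ a *mistake* if $\|f_{\tilde\mu}(h)-f(h)\|>\frac18$. Under every admissible CPS there are almost surely finitely many mistakes.

In this appendix, $\eta:=1/100$. Under fair tosses, Hoeffding's inequality bounds the probability that the $n$th critical date exists by $2^ne^{-2n}$. These bounds sum to less than $\eta$.

Step 1. I claim that there is a history $w$, whose length is a power of two, such that every admissible continuation from $w$ meets a mistake with probability at most $\eta$. This adapts the locking sequence argument of Blum and Blum (1975).

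Suppose not. Then from each history whose length is a power of two, some admissible CPS produces a mistake with probability above $\eta$ before some later power of two. Pasting these continuations together gives an admissible CPS. By the conditional Borel–Cantelli lemma, it almost surely produces infinitely many mistakes, a contradiction. Fix such a $w$, and put $p:=2^{-|w|}$.

Step 2. Take a large $n$, and let
$$N:=2^n,\qquad L:=L_n,\qquad K:=7N/4,\qquad\zeta:=2\sqrt{n/L}.$$
For $N\le t<2N$, we have $\zeta\le5t^{-1/2}\log t\le r_t$.

Generate a history $X$ that starts with $w$, continues with fair tosses through date $K$, and then has $L$ independent tosses with probability $\frac12+\zeta$ of a one. Let $\tau$ be its $n$th critical date, and let $D:=\{K<\tau\le K+L\}$. By Hoeffding's inequality, $\Pr(D)\ge1-(N+1)e^{-2n}\to1$.

For $j=0$ and for $N/4\le j<N/2$, put $X^j:=(X_{j+1},\dots,X_\tau)$. On $D$, the length $\tau-j$ lies in $[N+L,2N)$. Every window examined for the $n$th critical date of $X^j$ is also examined for that of $X$. Thus $\tau-j$ is the $n$th critical date of $X^j$, and
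$$f(X^j)[1]\text{ alternates between }\tfrac14\text{ and }\tfrac34\text{ with the parity of }j.\tag{9}$$

Define $q_j$ to equal $f$, with one exception. It gives probability $\frac12+\zeta$ to a one after those histories of length in $[K-j,K-j+L)$ that have not reached an $n$th critical date. This CPS is admissible.

Conditional on starting with $w$, the sequence $X_{j+1},X_{j+2},\dots$ follows $q_j$ until its first critical date after $|w|$. That date precedes $N$ with probability at most $\eta$. By Step 1, therefore, conditional on this sequence starting with $w$,
$$\Pr\big(D\text{ holds and some initial segment of }X^j\text{ extending }w\text{ is a mistake}\big)\le2\eta.\tag{10}$$

Step 3. Call $j\in[N/4,N/2)$ a *copy* if $X_{j+1},X_{j+2},\dots$ starts with $w$. This has probability $p$. By the law of large numbers, there is a power of two $G$, independent of $n$, such that any $G$ consecutive values of $j$ include at least $pG/4$ copies of each parity with probability at least $1-\eta$.

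Divide $[N/4,N/2)$ into $N/(4G)$ groups of $G$ consecutive values. On $D$, say that a group *succeeds* if it contains a copy $j$ of each parity for which $X^j$ is not a mistake.

By (10), the expected number of copies in a group for which $D$ holds and $X^j$ is a mistake is at most $2\eta pG$. By Markov's inequality, the probability that $D$ holds and a given group fails is at most $\eta+8\eta$. Applying that inequality again, with probability at least $\Pr(D)-18\eta$, $D$ holds and at least half the groups succeed.

By (9), a successful group supplies one suffix of $X^0$ with forecast at most $\frac38$ and another with forecast at least $\frac58$. Each successive pair of successful groups supplies an upcrossing. Hence
$$U(X^0)\ge N/(16G).\tag{11}$$

Step 4. Consider the event that no critical date occurs after $|w|$. On this event, $\mu_f(\cdot|w)$ coincides with fair tossing after $w$, and the event has probability at least $1-\eta$. Since $\tilde\mu$ weakly merges with $\mu_f$, its forecasts tend to $\frac12$ almost surely on this event. There, $t^{-1}\log(2^t\tilde\mu(h_t))\to0$.

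Thus, for any $c>0$ and all large $n$, with probability at least $1-2\eta$,
$$\tilde\mu(X_1,\dots,X_K)\ge2^{-K}e^{-cN}.$$
Now apply (10) with $j=0$. Outside a further event of probability at most $2\eta$, on $D$ each state from date $K+1$ to date $\tau$ receives forecast probability at least $\frac38$. Then
$$\tilde\mu(X^0)\ge2^{-K}e^{-cN}(3/8)^L.\tag{12}$$

Step 5. For large $n$, the event $D$ and the inequalities (11) and (12) hold together with probability at least $\frac12$. On $D$, each value of $X^0$ has probability at most $2^{-K}/p$. So at least $p2^K/2$ distinct histories of length below $2N$ satisfy both inequalities. Summing their $\tilde\mu$-probabilities and applying Lemma 1 at each length gives
$$\frac p2\,e^{-cN}(3/8)^L\le2N\,(3/5)^{N/(16G)}.$$
Since $L=o(N)$, this is false for large $n$ when $c<\log(5/3)/(16G)$. This contradiction proves the first assertion. For the second, let $\mathcal P$ consist of the three level sets of $f$. □
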